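# A Degree Threshold for Small-World Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In small-world network design, objects embedded in a metric space are joined by local edges, and each object may add one shortcut to speed up greedy forwarding. Karbasi, Ioannidis and Massoulié showed that an expected cost of $O(H\cdot H_{\max})$ hops is achievable whenever the target distribution has bounded doubling constant. Here $H$ is the entropy of that distribution and $H_{\max}$ its max-entropy. The factor $H_{\max}$ can be removed on rings and grids, and also in the related problem of search through comparisons.

We show that it cannot be removed in general. We construct instances with doubling constant 2 on which every placement of a constant number of shortcuts per object costs $\Omega(H\cdot H_{\max})$. Under uniform demand on $n$ objects, this is $\Omega(\log^2 n)$. The local edges have out-degree at most $H_{\max}^{\epsilon}$, for any fixed $\epsilon>0$. Conversely, for local out-degree $\Delta$ we give a design of cost $O(H\cdot H_{\max}^{1-\Omega(1/\log\Delta)})$. The worst-case bound can therefore be improved to $o(H\cdot H_{\max})$ exactly when $\Delta=H_{\max}^{o(1)}$.

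## I. Introduction

This paper is about how much a few shortcuts per object can do for greedy forwarding. A message travels over a graph whose vertices lie in a metric space, moving at each step to the neighbor nearest its target. The *local* edges are given, and guarantee that the message arrives. A designer adds one *shortcut* at each object so that it arrives quickly.

Karbasi, Ioannidis and Massoulié [1] studied this problem when targets are drawn from an arbitrary distribution $\mu$. Generalizing Kleinberg's construction [3], they gave a random choice of shortcuts whose expected cost satisfies
$$\bar C_{\mathcal S}\le 6c^3(\mu)\cdot H(\mu)\cdot H_{\max}(\mu),\tag{1}$$
where $c(\mu)$ is the doubling constant [1, Theorem 2]. They obtained the same bound for content search through comparisons, and asked for better upper and lower bounds for both problems. Their own lower bound concerns content search and is linear in $H(\mu)$.

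There are good reasons to suspect that the factor $H_{\max}$ is unnecessary. For content search, the same authors later removed it [2]. On rings and grids, designs that assign different roles to different objects route in $O(\log n)$ hops [4], [5], whereas (1) gives $O(\log^2 n)$. We show that the factor is nevertheless necessary, and we determine when. Our contributions are the following.

- We prove that (1) is optimal up to a constant factor when $c(\mu)=2$, for entropies ranging from constant to $H_{\max}$. The lower bound holds against every design with a constant number of shortcuts per object.
- We give a design that beats (1) whenever the local out-degree is $H_{\max}^{o(1)}$. For bounded out-degree it saves a power of $H_{\max}$. Our lower bound shows that this condition on the degree is exact.
- We separate the two problems of [1]. On a single instance, content search takes $O(\log n)$ comparisons, while every design takes $\Omega(\log^2 n)$ hops.

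Section II reviews earlier work. Sections III and IV give the notation and the problem, and Section V states our results. Section VI describes the new design, Section VII contains the proofs, and Section VIII concludes.

## II. Related Work

Kleinberg [3] proved the $O(\log^2 n)$ bound on grids. Polylogarithmic bounds were later obtained for graphs of moderate growth [12] and for doubling metrics [13].

The earlier lower bounds of order about $\log^2 n$ that we know of restrict the design. Barrière et al. [6] and Martel and Nguyen [7] treat Kleinberg's distribution. Aspnes, Diamadi and Shah [8] treat translation-invariant distributions in one dimension. Dietzfelbinger and Woelfel prove $\Omega(\log^2 n)$ for translation-invariant distributions on rings [9], and for those that are also isotropic on grids [10]. Some restriction is unavoidable in these spaces, because the deterministic designs of Abraham, Malkhi and Manku [4] and of Flammini et al. [5] achieve $O(\log n)$.

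Fraigniaud, Lebhar and Lotker [11] prove a lower bound against arbitrary designs, on graphs whose doubling dimension grows faster than $\log\log n$. To our knowledge, no superlogarithmic bound against arbitrary designs was known for bounded doubling constant.

We use several existing ideas. The nets in Section VI are a variant of the rank nets of [2], which solve content search with $4c^6(\mu)(1+H(\mu))$ expected comparisons. Dedicating objects to particular distance scales is the principle behind [4], [5], and drawing a shortcut at a random scale follows [3], [13]. The exit ports in our lower bound implement prefix routing as in [14].

## III. Definitions and Notation

Let $\mathcal N$ be a set of $n$ objects with a metric $d$, and let $B_x(\rho)$ be the closed ball of radius $\rho$ around $x$. Logarithms are in base 2 unless indicated otherwise.

A *demand* $\lambda$ is a probability distribution over source–target pairs $(s,t)$. Its second marginal is the *target distribution* $\mu$, with support $\mathcal T$. We assume $|\mathcal T|\ge2$. The *entropy* and *max-entropy* are
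$$H=H(\mu)=\sum_{t\in\mathcal T}\mu(t)\log\frac1{\mu(t)},\qquad H_{\max}=H_{\max}(\mu)=\max_{t\in\mathcal T}\log\frac1{\mu(t)}.$$
The *doubling constant* $c(\mu)$ is the least $c$ such that $\mu(B_t(2\rho))\le c\,\mu(B_t(\rho))$ for all $t\in\mathcal T$ and $\rho\ge0$.

## IV. Problem Statement

An *instance* consists of $(\mathcal N,d)$, a demand $\lambda$, and a set $\mathcal L$ of directed local edges. As in [1], the only requirement on $\mathcal L$ is the following.

**Property 1.** For all distinct $u,t\in\mathcal N$, there is an edge $(u,u')\in\mathcal L$ with $d(u',t)<d(u,t)$.

We write $\Delta\ge2$ for an upper bound on the out-degrees in $\mathcal L$.

A *$q$-design* is a possibly random set $\mathcal S$ of directed shortcuts, with at most $q$ leaving each object. It may depend on the whole instance. Under *greedy forwarding*, a message moves to the out-neighbor in $\mathcal L\cup\mathcal S$ closest to its target, with ties broken by a fixed order. By Property 1 the distance to the target strictly decreases, so no object is visited twice.

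The cost $\bar C_{\mathcal S}$ is the expected number of hops when $(s,t)\sim\lambda$ is drawn independently of $\mathcal S$. The problem 1-SWND of [1] asks for a cheap 1-design in which objects choose their shortcuts independently. An object without a shortcut may be regarded as having a self-loop.

## V. Main Results

Our first result shows that (1) is tight.

**Theorem 1.** *Fix an integer $q\ge1$ and $\epsilon>0$. There is a $\kappa>0$ such that, for every sufficiently large integer $m$ and every integer $0\le a\le\log m$, there is an instance with*
$$c(\mu)=2,\qquad \Delta\le m^\epsilon,\qquad H_{\max}=m+a,\qquad H=2^{-a}m+2-2^{1-a},$$
*on which every $q$-design satisfies*
$$\bar C_{\mathcal S}\ge\kappa\cdot H\cdot H_{\max}.$$
*For $a=0$, the instance has $n=2^m$ objects and uniform demand, and the bound is $\kappa\log^2n$.*

The proof is in Section VII-A. The instances are explicit, and the shortcuts may be deterministic or arbitrarily correlated. The constant $\kappa$ is very small, and we have not tried to optimize it.

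The degree in Theorem 1 grows polynomially in $H_{\max}$. Our second result, proved in Section VII-B, shows that it must.

**Theorem 2.** *For every integer $c\ge2$ there is a constant $\alpha_c$ such that every instance with $c(\mu)\le c$ has a 1-design with*
$$\bar C_{\mathcal S}\le\alpha_c\cdot H\cdot H_{\max}^{\,1-\gamma/\log\Delta},\qquad\gamma=\frac1{24c^7}.$$
*The shortcuts are independent across objects, and depend on $\lambda$ only through $\mu$.*

Together, the two theorems give a threshold.

**Corollary 3.** *Fix integers $c\ge2$ and $q\ge1$, and a function $\Delta(m)\ge2$. Let $W(m)$ be the supremum of $\min_{\mathcal S}\bar C_{\mathcal S}/(H\cdot m)$ over instances with $c(\mu)\le c$, $H_{\max}\le m$ and out-degree at most $\Delta(m)$, where the minimum is over $q$-designs. Then $W(m)\to0$ as $m\to\infty$ if and only if $\Delta(m)=m^{o(1)}$.*

*Proof.* If $\Delta(m)=m^{o(1)}$, then $m^{-\gamma/\log\Delta(m)}\to0$ and Theorem 2 applies. Otherwise $\Delta(m)\ge m^\epsilon$ for some $\epsilon>0$ and infinitely many $m$, and Theorem 1 applies with $a=0$. ∎

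In *greedy content search* [1], a policy repeatedly proposes an object, and an oracle keeps whichever of the proposal and the current object is closer to the target. The search ends when the target is proposed. Our hard instances are easy for this problem.

**Corollary 4.** *On the uniform instances of Theorem 1, greedy content search can be performed with at most $\log n+1$ proposals, while every $q$-design costs $\Omega(\log^2n)$.*

## VI. A Design for Sparse Local Edges

The design of Theorem 2 forwards a message from one special object, called a portal, to the next. Each portal controls the shortcuts of nearby objects that it reaches in a few local hops. Random shortcuts recover messages that go astray.

Let $M=\lceil H_{\max}\rceil$ and $M'=\lceil\sqrt M\rceil$. For an integer $k\ge0$, set
$$\theta=2^{-k/2},\qquad\Lambda=2c^7(k+1),\qquad D=\Delta^{\Lambda+1}.$$
We take the largest $k$ for which $D\le M^{1/6}$. If there is none, then $M^{1/\log\Delta}$ is bounded in terms of $c$, and Theorem 2 follows from (1).

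Let $N(v)$ be the set of objects reachable from $v$ in at most $\Lambda$ local hops. Then $|N(v)|\le D$.

### A. Levels and Cells

For $t\in\mathcal T$, let $\rho_0(t)=\infty$ and
$$\rho_j(t)=\min\{\rho\ge0:\mu(B_t(\rho))\ge c^{-j}\},\qquad j\ge1.$$
The *level* of an object $u$ with respect to $t$ is
$$\operatorname{lev}_t(u)=\sup\{j:d(u,t)\le\rho_j(t)\}.$$
Let $h(t)=\lceil\log_c(1/\mu(t))\rceil\le M$, and let
$$\mathcal T_j=\{t\in\mathcal T:h(t)>j\}=\{t\in\mathcal T:\rho_j(t)>0\}.$$
Thus $\operatorname{lev}_t(t)=\infty$, and every other object has level less than $h(t)$.

For $j\ge0$, choose a maximal set $\Pi_j\subseteq\mathcal T_j$ in which any two distinct points satisfy
$$d(x,x')>\min\{\rho_{j+2}(x),\rho_{j+2}(x')\}.$$
The *cells of class $j$* are the sets $\mathcal T\cap B_x(\rho_{j+2}(x)/4)$ for $x\in\Pi_j$. By maximality, each $t\in\mathcal T_j$ has some $x\in\Pi_j$ with $d(t,x)\le\rho_{j+2}(t)$. We *assign* the cell of one such $x$ to $t$.

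### B. Portals and Territories

Process the cells one at a time, in order of increasing class. For $v$ in a cell of class $i$, let
$$Z_i(v)=\{u\in N(v):\operatorname{lev}_v(u)\ge i-2\}.$$
Call $v$ *eligible* if both of the following hold:

- every $u\in Z_i(v)$ has $\operatorname{lev}_v(u)\ge i+k+4$;
- $Z_i(v)$ is disjoint from all territories created so far.

If the cell contains an eligible object, one such $v$ becomes its *portal*, and $Z_i(v)$ becomes the *territory* of $v$. Otherwise the cell is *blocked*. Its portal is then any of its objects, and it has no territory.

Portals and territories inherit the class of their cell. An object that is the portal of several cells counts as several portals.

For $t\in\mathcal T_j$, let $\pi_j(t)$ be the portal of the class-$j$ cell assigned to $t$. For any object $u$, let
$$F_j(u)=\{\pi_j(t):t\in\mathcal T,\ \operatorname{lev}_t(u)=j\}.$$
Lemma 10 below shows that $|F_j(u)|\le c^7$.

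### C. Shortcuts

Consider a territory of class $i$ with portal $v$. List the members of $F_i(v),F_{i+1}(v),\dots,F_{i+k}(v)$ in this order, writing each one twice in a row. This gives a list $y_0,y_1,\dots$ of length at most $\Lambda$. An object of the territory at local hop distance $e$ from $v$ has a *planned shortcut* to $y_e$, if that entry exists.

A *random draw* at $u$ first picks an index $j$. With probability $1/2$ this index is uniform on $\{0,\dots,M-1\}$, and otherwise it is uniform on $\{0,\dots,M'-1\}$. The draw then links $u$ to a uniform member of $F_j(u)$, if this set is nonempty.

Objects choose their shortcuts independently, as follows.

- An object outside all territories makes a random draw.
- An object in a territory of class $i$ uses its planned shortcut, if any, with probability $1-\theta$. With probability $\theta$ it makes a random draw instead, and discards the result if $j>i$.

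## VII. Analysis

### A. Proof of Theorem 1

We first treat $a=0$. Objects will be bit strings, and distances will be governed by common prefixes. A tiny perturbation of the metric steers the message onto a long detour, determined by the target, in each block of $w$ bits. The message reaches a detour in a constant number of hops, too few for the shortcuts it meets to cover the whole block. The detours of all blocks share the same objects, so the shortcuts of those objects can help in only a small fraction of the blocks.

Set
$$r=\lfloor1/\epsilon\rfloor+1,\qquad w=(q+3)^{r+4},\qquad b=32qw\,8^w,$$
and let $K$ be the largest multiple of $2b$ with $3K<m$. In this subsection $m\to\infty$, and implied constants depend on $q$ and $\epsilon$.

**Objects.** Let $\mathcal N=\{0,1\}^m$, with uniform demand. Write $\iota(u)$ for the integer with binary expansion $u$, and $\operatorname{lcp}(u,u')$ for the length of the longest common prefix of $u$ and $u'$.

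The first $K$ bits of $u$ form its *address* $A(u)$. The next two blocks of $K$ bits are its *seeds* $\sigma_0(u)$ and $\sigma_1(u)$. A *site* consists of all objects with a given address. For $0\le i<K/w$, *stage $i$* is the set of integers $j$ with $iw\le j<(i+1)w$.

In the site with address $z$, we designate the following distinct objects as *relays*, choosing all of them to have last bit 0.

- An *exit port* $j$ for each $0\le j<K$.
- An *entry port* $(i,v)$ for each stage $i$ and each word $v$ of length $b\lceil(i+1)w/b\rceil$ that agrees with $z$ on the first $(i+1)w$ bits.
- The internal vertices of a tree, directed away from its root, whose leaves are these ports. There are at most $2^bK$ ports, so we may take a tree of height at most $r$ and out-degree $O(K^{1/r})$. Its root is the *hub* of the site.
- A *fork* $f(v)$ for each word $v$ with $|v|\in\{b,2b,\dots,K\}$ and $v0^{K-|v|}=z$. If $|v|<K$, there is also a *prong* $p(v,e)$ for each $e\in\{0,1\}^b$.

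Each site has $O(K)$ relays. All other objects are *plain*.

**Local edges.** The set $\mathcal L$ consists of:

1. the edges $u\to u'$ within a site with $|\iota(u)-\iota(u')|=1$;
2. the tree edges, and an edge to each hub from every other object of its site;
3. an edge from exit port $j$ of site $z$ to the hub of the site obtained by flipping bit $j+1$ of $z$;
4. an edge from each entry port $(i,v)$ to $f(v)$, and the edges $f(v)\to p(v,e)\to f(ve)$.

All out-degrees are $O(K^{1/r})=o(m^\epsilon)$. Forks and prongs have out-degree at most $2^b+3$. Every object has at most one local edge leaving its site.

For a port $x$ in the site of $u$, let $g(u,x)\le r+1$ be the hop distance from $u$ to $x$ along edges of type 2.

**Potentials.** Fix a stage $i$ and a word $\sigma\in\{0,1\}^K$. Let $\zeta(u)$ be the address that agrees with $A(u)$ on the first $(i+1)w$ bits and with $\sigma$ on the remaining bits. With respect to $(i,\sigma)$:

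- a relay $u$ is *terminal* if $A(u)=\zeta(u)$;
- a nonterminal relay $u$ is a *decoy* if it is $f(v)$ or $p(v,e)$, where $|v|\ge(i+1)w$ and $v$, respectively $ve$, is a prefix of $\zeta(u)$;
- all other objects, including all plain ones, are *outer*.

For $j$ in stage $i$, the *potential* of a relay $u$ is
$$\psi_{j,\sigma}(u)=\begin{cases}
g(u,\text{exit port }j)&\text{if $u$ is terminal},\\
r+1+K-|v|&\text{if $u=p(v,e)$ is a decoy},\\
r+2+K-|v|&\text{if $u=f(v)$ is a decoy},\\
r+2+K+g(u,\text{entry port }(i,v))&\text{if $u$ is outer}.
\end{cases}$$
In the last case, $v$ is the prefix of $\zeta(u)$ of the required length.

Decoys have $b\le|v|\le K-b$. Hence terminal relays have smaller potential than decoys, and decoys have smaller potential than outer relays. Within a stage, only the potentials of terminal relays depend on $j$. All potentials are less than $\Psi=K+2r+4$.

**The metric.** We define a symmetric integer-valued function $\phi$ on pairs of distinct objects. Within a site, let $\phi(u,t)=|\iota(u)-\iota(t)|$. Otherwise $j=\operatorname{lcp}(u,t)$ lies in some stage $i$, and we set
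$$\phi(u,t)=\phi(t,u)=\begin{cases}
g(u,\text{exit port }j)+g(t,\text{exit port }j)&\text{if both are relays},\\
\Psi+\psi_{j,\,\sigma_{i\bmod2}(t)}(u)&\text{if $u$ is a relay and $t$ is plain},\\
2\Psi&\text{if both are plain}.
\end{cases}$$
For $u\ne t$, let
$$d(u,t)=4^{-\operatorname{lcp}(u,t)}+8^{-m}\left(\phi(u,t)+\frac{\iota(u)+\iota(t)}{2^{m+1}}\right).$$
Given a target $t$, we call $\operatorname{lcp}(u,t)$ the *depth* of $u$.

**Lemma 5.** *For large $m$, the following hold.*

*(i) The function $d$ is a metric, and $c(\mu)=2$. In order of increasing distance from $t$, objects are sorted by decreasing depth, then by increasing $\phi(\cdot,t)$, and then by increasing $\iota$.*

*(ii) Every $u\ne t$ has a local out-neighbor of larger depth, or one of equal depth and smaller $\phi(\cdot,t)$. In particular, Property 1 holds.*

*Proof.* (i) The first term of $d$ is an ultrametric with values at least $4^{1-m}$. The second term lies in $[0,4^{-m})$. This gives the triangle inequality and the ordering.

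Suppose that the farthest point of $B_t(2\rho)$ has depth $j<m$. Then this ball has mass at most $2^{-j}$. Also $\rho\ge4^{-j}/2$, so $B_t(\rho)$ contains all objects of depth greater than $j$, which have mass $2^{-j-1}$. Thus $c(\mu)\le2$. Equality is attained when $2\rho$ is the distance from $t$ to its nearest neighbor.

(ii) If $u$ and $t$ share a site, take the edge of type 1 towards $t$. This does not decrease the depth, because the strings with a given prefix form an interval.

Otherwise, let $u$ have depth $j$ in stage $i$. There are four cases.

- If $u$ is plain, move to its hub.
- If $u$ and $t$ are relays, or if $t$ is plain and $u$ is terminal, move one step towards exit port $j$. If $u$ is that port, its edge of type 3 increases the depth.
- If $t$ is plain and $u$ is an outer relay, move one step towards the entry port in the definition of its potential. If $u$ is that port, follow its edge to $f(v)$.
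- If $t$ is plain and $u$ is a decoy, follow the edge $f(v)\to p(v,e)$ or $p(v,e)\to f(ve)$ for which $ve$ is a prefix of $\zeta(u)$.

The edges of type 4 used here preserve the first $(i+1)w$ bits, and hence preserve both the depth and $\zeta$. Each leads to a decoy or terminal relay of smaller potential. ∎

By averaging, it suffices to consider a deterministic $q$-design and a fixed source $s$. Let $t$ be uniform among the objects with last bit 1. These objects are plain and carry half of the demand. The address $z=A(t)$ and the two seeds $\sigma_0,\sigma_1$ of $t$ are independent and uniform. When discussing stage $i$, we use the terms terminal, decoy and outer with respect to $(i,\sigma_{i\bmod2})$.

Lemma 5 has two consequences for the route.

**(P1)** A hop that stays at a depth less than $K$ ends at a relay. If it also starts at a relay, the potential strictly decreases.

**(P2)** For $j\le K$, the seeds and the first $j$ bits of $z$ determine the route up to its last object of depth less than $j$.

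The next lemma shows that no design can reliably keep the message away from the detours.

**Lemma 6.** *For each stage $i$ there is an event $E_i$, determined by the seeds and the first $(i+1)w$ bits of $z$, with the following properties.*

*(i) Given the seeds and the first $iw$ bits of $z$, the event $E_i$ has probability at least $2^{-w}$.*

*(ii) On $E_i$, the first object of the route with depth at least $iw$ has a depth $j$ in stage $i$. From there, the route passes through at most $r+3$ outer objects and arrives at a decoy or terminal relay, all at depth $j$.*

*Proof.* Fix the seeds and the first $iw$ bits of $z$. If $s$ has depth at least $iw$, let $X_0=\{s\}$. Otherwise, take the last object of the route with depth less than $iw$, and let $X_0$ be its set of out-neighbors of depth at least $iw$. By (P2), $X_0$ is determined by what we have fixed. Also $1\le|X_0|\le q+1$.

Obtain $X_{e+1}$ from $X_e$ by adding, for each $u\in X_e$:

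- the endpoints of its shortcuts;
- its local out-neighbor in another site, if there is one;
- if $A(u)\ne\zeta(u)$, the relay with the least stage-$i$ potential, and then the least $\iota$, among its local out-neighbors in its own site.

The last choice involves only nonterminal relays, so it does not depend on further bits of $z$. We have
$$|X_{r+3}|\le(q+1)(q+3)^{r+3}<w.$$

Choose $x\in X_0$. For each $j$ in stage $i$, form the word consisting of the first $j$ bits of $x$ followed by the complement of its next bit. None of these $w$ words is a prefix of another. So one of them, say the one with index $j$, is not a prefix of any member of $X_{r+3}$. Let $E_i$ be the event that $z$ begins with this word. This proves (i).

On $E_i$, the object $x$ has depth $j$, and no member of $X_{r+3}$ has larger depth. The first object $u_0$ of the route with depth at least $iw$ therefore lies in $X_0$ and has depth $j$. Let $u_1,u_2,\dots$ be its successors.

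Suppose that $e\le r+2$ and that $u_e\in X_e$ is outer and has depth $j$. Each of its out-neighbors lies in its own site or in $X_{e+1}$, so $u_{e+1}$ has depth $j$. If $A(u_e)=\zeta(u_e)$, then $u_e$ is plain and its hub is terminal, so $u_{e+1}$ is terminal too. Otherwise $u_{e+1}\in X_{e+1}$, by Lemma 5(i).

Outer potentials take at most $r+2$ values. By (P1), one of $u_0,\dots,u_{r+3}$ is therefore not outer. Induction up to the first such object proves (ii). ∎

We next bound how often a shortcut lets the message escape from a detour. Let $L_i$ be the event that some decoy $u$ of stage $i$, whose address agrees with $z$ on the first $iw$ bits, has a shortcut $u\to u'$ with $\operatorname{lcp}(u,u')$ in stage $i$.

**Lemma 7.** $\displaystyle\sum_i\Pr(L_i)\le\frac{4^{-w}K}{16w}.$

*Proof.* Each shortcut can cause $L_i$ for at most one value of $i$. For a shortcut leaving $f(v)$, doing so prescribes $iw$ bits of $z$ and $|v|-(i+1)w$ bits of a seed. This has probability $2^{w-|v|}$. For a shortcut leaving $p(v,e)$, the corresponding probability is $2^{w-|v|-b}$.

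There are $K/b$ possible lengths of $v$. Summing over all shortcuts gives
$$\sum_i\Pr(L_i)\le q\sum_v\left(2^{w-|v|}+2^b\,2^{w-|v|-b}\right)=\frac{2q\,2^wK}{b}=\frac{4^{-w}K}{16w}.\qquad∎$$

Let $G_i=E_i\setminus L_i$. Local edges leaving a decoy of stage $i$ preserve the first $(i+1)w$ bits. A shortcut from depth $j$ to a larger depth joins two objects whose common prefix has length exactly $j$. So on $G_i$, the route described in Lemma 6 cannot increase its depth at a decoy. By (P1), it continues through decoys of depth $j$ until it reaches a terminal relay of depth $j$.

It remains to show that this takes many hops. Using different seeds in consecutive stages prevents the design from anticipating where a detour ends. Let $\ell=\lfloor K/(8b)\rfloor$.

**Lemma 8.** *Suppose that $(i+2)w\le K/2$. The probability that $G_i\cap G_{i+1}$ occurs and the route visits fewer than $\ell$ objects with depth in stage $i+1$ is at most $K^{O(1)}2^{-K/4}$.*

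*Proof.* Fix $z$ and $\sigma_{i\bmod2}$. There are $O(K)$ terminal relays with depth in stage $i$, since they lie in at most $2^w$ sites. Starting from any one of them, the route up to its last object in stage $i$ is determined by what we have fixed. So there is a set $Y$ of $O(K)$ objects, not depending on the other seed, such that on $G_i$ the route leaves stage $i$ from a member of $Y$.

On the event in the statement, the route then reaches a terminal relay of stage $i+1$. It does so using at most $r+4$ arbitrary edges, followed by at most $\ell$ edges that leave forks or prongs. The number of objects reachable from $Y$ in this way is at most
$$|Y|\,(\Delta+q+1)^{r+4}(2^b+q+4)^\ell\le K^{O(1)}2^{2b\ell}\le K^{O(1)}2^{K/4}.$$
This set of objects does not depend on $\sigma_{(i+1)\bmod2}$. Each of them is terminal for stage $i+1$ with probability at most $2^{-(K-(i+2)w)}\le2^{-K/2}$. A union bound completes the proof. ∎

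By Lemma 6, $\Pr(E_i\cap E_{i+1})\ge4^{-w}$. Lemmas 7 and 8 then show that the expected number of stages in which the route makes at least $\ell$ hops is at least
$$\left(\frac K{2w}-1\right)\left(4^{-w}-o(1)\right)-2\sum_i\Pr(L_i)\ge\frac{4^{-w}K}{4w}$$
for large $m$. Hence $\bar C_{\mathcal S}=\Omega(\ell K)=\Omega(m^2)$, which proves the theorem for $a=0$.

**Heterogeneous demand.** For $a\ge1$, call the instance above the *core*, and scale its total target mass to $2^{-a}$. Add objects $o_1,\dots,o_a$ with $\mu(o_i)=2^{-i}$. Place $o_i$ at distance $4^{a-i+1}$ from every core object and from every $o_{i'}$ with $i'>i$. The result is a metric, since the core has diameter at most $5/4$.

Consider a ball that contains a new object and is not a singleton. It consists of the core together with $o_i,\dots,o_a$ for some $i$, and has mass $2^{1-i}$. The concentric ball of half the radius has mass at least $2^{-i}$. Thus $c(\mu)=2$ still holds.

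Add local edges to each $o_i$ from all other objects, and from each $o_i$ to one core object. Property 1 holds, and the out-degree is $o(m^\epsilon)+a\le m^\epsilon$. Let the source be uniform on the core and independent of the target.

A direct computation gives the stated values of $H$ and $H_{\max}$, and these satisfy $H\cdot H_{\max}\le6\cdot2^{-a}m^2$. A route between core objects never leaves the core. Every $q$-design therefore costs $\Omega(2^{-a}m^2)$, which proves Theorem 1. ∎

*Proof of Corollary 4.* At step $j=1,\dots,m$, propose the current object with bit $j$ flipped. By Lemma 5(i) and induction, the object kept agrees with $t$ on its first $j$ bits. After $m$ steps the current object is $t$, and we propose it. ∎

### B. Proof of Theorem 2

We use the notation of Section VI. Implied constants now depend only on $c$. We begin with two geometric lemmas.

**Lemma 9.** *Let $t,t'\in\mathcal T$.*

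*(i) We have $\rho_{j+1}(t)\le\rho_j(t)/2$. For $j\ge1$, we also have $|\rho_j(t)-\rho_j(t')|\le d(t,t')$.*

*(ii) If $t\in\mathcal T_j$ and $e\ge0$ is an integer, then $\mu(B_t(2^e\rho_j(t)))\le c^{e+1-j}$.*

*(iii) For every object $u$, $\ \mu\{t\in\mathcal T_j:\operatorname{lev}_t(u)\ge j\}\le c^{2-j}$.*

*(iv) $\sum_j\mu(\mathcal T_j)=\sum_t\mu(t)h(t)=O(H)$.*

*Proof.* Part (i) follows from doubling and the triangle inequality.

Part (ii) is trivial for $j=0$. For $j\ge1$ we have $\mu(B_t(\rho_j(t)/2))<c^{-j}$, and we double the radius $e+1$ times.

For (iii), let $t^*$ be the member of the set farthest from $u$. The set lies in $B_{t^*}(2\rho_j(t^*))$, so (ii) applies.

The sum in (iv) is at most $H+1$. For distinct targets $t$ and $t'$, the ball $B_{t'}(d(t,t')/2)$ misses $t$ and has mass at least $\mu(t)/c$. Thus $\mu(t)\le c/(c+1)$ for every $t$. It follows that $H\ge\log(1+1/c)$, and so $H+1=O(H)$. ∎

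**Lemma 10.** *The cells of class $j$ are disjoint subsets of $\mathcal T_j$, each of mass at least $c^{-j-4}$. Consequently,*
$$\sum_j|\Pi_j|\,c^{-j}=O(H).\tag2$$
*The class-$j$ cell assigned to $t$ lies in $B_t(\frac34\rho_{j+1}(t))$. Moreover, $|F_j(u)|\le c^7$ for every object $u$.*

*Proof.* Take distinct $x,x'\in\Pi_j$. The smaller of $\rho_{j+2}(x)$ and $\rho_{j+2}(x')$ is less than $d(x,x')$. By Lemma 9(i), the larger is less than $2d(x,x')$. The two cells are therefore disjoint.

The lower bound on the mass of a cell follows by doubling twice. For $j\ge1$, the cell of $x$ has radius less than $\rho_j(x)$. Its mass is then less than $c^{-j}$, so it lies in $\mathcal T_j$. For $j=0$ we have $\mathcal T_0=\mathcal T$. Lemma 9(iv) now gives (2).

If the cell of $x$ is assigned to $t$, then $\rho_{j+2}(x)\le2\rho_{j+2}(t)$. So the cell lies within distance $\frac32\rho_{j+2}(t)\le\frac34\rho_{j+1}(t)$ of $t$.

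Finally, among the targets $t$ with $\operatorname{lev}_t(u)=j$, let $t^*$ be the farthest from $u$. Each such $t$ satisfies
$$\rho_{j+1}(t)<d(u,t)\le d(u,t^*)\le\rho_j(t^*).$$
The cells assigned to these targets thus lie in $B_{t^*}(4\rho_j(t^*))$, which has mass at most $c^{3-j}$. There are at most $c^7$ such cells. ∎

The bound on the degree implies that few cells are blocked. Let $\beta_i$ be the number of blocked cells of class $i$.

**Lemma 11.** *For every integer $J\ge0$,*
$$\sum_{i\ge J}\beta_i\,c^{-i}=O\left(D^2\mu(\mathcal T_J)+2^{-k}H\right).$$

*Proof.* Consider the pairs $(v,i)$ such that $i\ge J$ and $v$ lies in a blocked cell of class $i$. Give each pair the weight $\mu(v)$. By Lemma 10, every pair has $v\in\mathcal T_i\subseteq\mathcal T_J$, and the sum to be bounded is at most $c^4$ times the total weight.

Since $v$ was not eligible, some $u\in N(v)$ satisfies one of the following:

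1. $i-2\le\operatorname{lev}_v(u)\le i+k+3$;
2. $u$ lies in a territory of class $i'$, where $i'\le i<i'+D$;
3. $u$ lies in a territory of class $i'$, where $i\ge i'+D$, and $\operatorname{lev}_v(u)\ge i$.

Territories are disjoint, so $u$ determines $i'$. For each $v$, the first two cases therefore account for at most $D(k+6+D)\le2D^2$ values of $i$. Their total weight is at most $2D^2\mu(\mathcal T_J)$.

At most $D|\Pi_{i'}|$ objects lie in territories of class $i'$. By Lemma 9(iii) and (2), the weight of the third case is at most
$$\sum_{i'}D|\Pi_{i'}|\sum_{i\ge i'+D}c^{2-i}=O(Dc^{-D}H).$$
Since $D\ge\max\{4,2k\}$, we have $Dc^{-D}\le2^{-D/2}\le2^{-k}$. ∎

Now fix a source and a target $t$. Unless stated otherwise, levels are taken with respect to $t$, so they never decrease along the route. We reveal the choice of each object only when the message arrives there. No object is revisited, so this choice is independent of the past.

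A portal $v\ne t$ of class $i$ is *near* if its level is at least $i$. It is *safe* if, in addition, its level is at most $i+k$ and its cell is not blocked. Cut the route into *legs* at every near portal it visits.

**Lemma 12.** *Suppose that a leg starts at a safe portal $v$. Conditionally on the past, with probability at least $1-\theta^2$, every hop of this leg starts in the territory of $v$.*

*Proof.* Let $v$ have class $i$ and level $j$, and put $\delta=d(v,t)$. Then $i\le j\le i+k$ and $\rho_{j+1}(t)<\delta\le\rho_j(t)$.

Lemma 9(i) gives $\rho_{j+1}(v)<2\delta$, and hence $\rho_{i+k+4}(v)\le\rho_{j+4}(v)<\delta/4$. By eligibility, every object of the territory is at distance less than $\delta/4$ from $v$.

We claim that every $u\in N(v)$ with $d(u,t)\le\delta$ lies in the territory. If not, then $j'=\operatorname{lev}_v(u)\le i-3\le j-3$. We have $\rho_{j'+1}(v)<d(u,v)\le2\delta$, so $\rho_{j'+1}(t)<3\delta$. It follows that $\rho_j(t)\le\rho_{j'+3}(t)<\delta$, a contradiction.

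Thus every object of $N(v)$ is at distance more than $3\delta/4$ from $t$. By Lemma 10, the portal $\pi_j(t)$ is at distance less than $3\delta/4$ from $t$. It appears as $y_e=y_{e+1}$ in the part of the list formed from $F_j(v)$, for some $e$ with $e+1<\Lambda$.

A local hop increases the hop distance from $v$ by at most one, and $t\notin N(v)$. Unless it takes a shortcut first, the message therefore reaches hop distance $e$ and later $e+1$. By the claim, it stays in the territory while doing so.

Up to and including its first visit to hop distance $e+1$, every shortcut that the message encounters leads to a portal of class at most $j$. This holds for planned shortcuts by the order of the list, and for random ones by the discarding rule. Taking such a shortcut ends the leg, because its endpoint has level at least $j$.

Suppose that the first object visited at hop distance $e$, or the first at hop distance $e+1$, uses its planned shortcut. Its local out-neighbors lie in $N(v)$, so the shortcut to $\pi_j(t)$ is taken. The conclusion can therefore fail only if both of these objects make random draws. This has probability at most $\theta^2$. ∎

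We now classify each hop by the object $u$ from which it starts. The hop is:

- *owned* if $u$ lies in a territory of class at most $\operatorname{lev}_t(u)$;
- *fast* if it is not owned and $u$ has a local out-neighbor of higher level;
- *slow* otherwise.

We bound the expected number of hops of each kind, averaging also over $(s,t)\sim\lambda$. When applying Lemma 9(iii), we use the fact that $u\ne t$ and $\operatorname{lev}_t(u)\ge j$ together imply $t\in\mathcal T_j$.

**Owned and fast hops.** By Lemma 9(iii) and (2), the expected number of owned hops is at most
$$\sum_iD|\Pi_i|\,c^{2-i}=O(DH).$$
Each fast hop raises the level, so there are at most $h(t)$ of them. They contribute $O(H)$.

**Slow hops.** Consider a slow hop from an object $u$ of level $j$. Either $u$ lies in no territory, or its territory has class greater than $j$. Call the hop *successful* if $u$ links to $\pi_j(t)$. Conditionally on the past, this has probability at least
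$$\frac{\theta}{2c^7M'}\quad\text{if }j<M',\qquad\qquad\frac{\theta}{2c^7M}\quad\text{if }j\ge M'.$$
By Lemma 10, the level of $\pi_j(t)$ exceeds $j$, whereas no local out-neighbor of $u$ has level above $j$. So a successful hop takes the shortcut, raises the level, and ends the leg.

There are at most $h(t)$ successful hops. The expected number of slow hops at levels below $M'$ is therefore $O(H\sqrt M/\theta)$.

Call a leg *deep* if it contains a slow hop at level at least $M'$. Each leg contains at most one successful hop. So the expected number of slow hops at these levels is at most $2c^7M/\theta$ times the expected number of deep legs.

A deep leg can exist only if $t\in\mathcal T_{M'}$. By Lemma 9(iv) and Markov's inequality, this has probability $O(H/\sqrt M)$. Every deep leg after the first starts at a near portal of level at least $M'$. Let $i$ be the class of that portal. There are three cases.

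1. *Its level exceeds $i+k$.* By Lemma 9(iii) and (2), the expected number of such portals is at most $\sum_i|\Pi_i|c^{2-i-k}=O(\theta^2H)$.

2. *Its level is at most $i+k$ and its cell is blocked.* Then $i\ge J:=M'-k$, and $J\ge\sqrt M/2$ because $2k\le D\le\sqrt M$. By Lemma 9(iii), the expected number of such portals is at most $\sum_{i\ge J}\beta_ic^{2-i}$. Since $\mu(\mathcal T_J)=O(H/\sqrt M)$, Lemma 11 bounds this sum by $O(D^2H/\sqrt M+\theta^2H)$.

3. *It is safe.* The event of Lemma 12 must then fail, since otherwise every hop of the leg would be owned. The expected number of such legs is at most $\theta^2\sum_i|\Pi_i|c^{2-i}=O(\theta^2H)$.

Adding all contributions gives
$$\bar C_{\mathcal S}=O(H)\cdot\left[D+\frac{\sqrt M}\theta+\frac M\theta\left(\theta^2+\frac{D^2}{\sqrt M}\right)\right]=O(H)\cdot\left[\theta M+\frac{D^2\sqrt M}{\theta}\right].$$
We have $\theta^{-2}=2^k\le D\le M^{1/6}$, so the last term is at most $\theta D^3\sqrt M\le\theta M$. Thus $\bar C_{\mathcal S}=O(\theta HM)$.

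Finally, the maximality of $k$ gives $\Delta^{2c^7(k+2)+1}>M^{1/6}$, and hence
$$k\ge\frac{\log M}{12c^7\log\Delta}-3.$$
Therefore $\theta=O(M^{-\gamma/\log\Delta})$. Since $M\le2H_{\max}$, Theorem 2 follows. ∎

## VIII. Conclusions

For bounded doubling constant, the worst-case cost of small-world design with a constant number of shortcuts per object is $\Theta(H\cdot H_{\max})$. The simple distribution of [1] is thus optimal in the worst case, up to a constant factor, even among designs tailored to the instance. Bounding the local out-degree lowers this to $o(H\cdot H_{\max})$ exactly when the degree bound is $H_{\max}^{o(1)}$.

We have not determined the optimal cost below this threshold. In particular, we do not know whether bounded out-degree permits $O(\log n)$ hops under uniform demand. Our lower bound also relies on directed local edges and a specially perturbed metric. It would be interesting to know whether a similar bound holds in a Euclidean space of fixed dimension.
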